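\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\be}{{\bm\eta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\title{Worst-case number of order parameters in associative memory model with synaptic depression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
The mean-field theory of an associative memory with $p$ patterns and synaptic depression uses $2^{p+1}$ sublattice variables, whereas $p$ overlaps suffice without depression. We show that, in the worst case, this number can be reduced by at most a constant factor. Fix a depression level $\gamma$ and a recovery time $\tau>2$ with $1/(\tau-1)<\gamma<\tau-1$. For every large $p$, we construct $p$ patterns and an extremely low positive temperature for which the mean-field equations have an attractor with $c2^p$ positive Lyapunov exponents, where $c=c(\gamma,\tau)>0$. Any set of continuous order parameters that predicts the overlaps on this attractor has at least $c2^p$ members. For large even $p$, a variant needs $c2^p/p^{17}$ of them even at a fixed accuracy. Conversely, for arbitrary patterns at inverse temperature $\beta$, $O(p\log(2+\beta))$ order parameters describe all long-time behavior exactly.

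\section{Introduction}
A large network that stores $p$ patterns in fixed Hebbian synapses is described by $p$ numbers, its overlaps with the patterns \cite{Hopfield,Coolen}. Synaptic depression \cite{Abbott,Tsodyks} can make such a network switch between memories \cite{Pantic}, and the equations for the overlaps then no longer close. Otsubo \textit{et al.} \cite{Otsubo} recovered closed equations by combining a dynamical mean-field theory \cite{Igarashi} with the sublattice method \cite{Hemmen}, which they called essential for a macroscopic description. The price is $2^{p+1}$ variables. They studied $p=3$ and found three kinds of periodic oscillation. The method was later extended to facilitating synapses \cite{Katori}.

There is good reason to hope for a much smaller description, because the Hebbian matrix has rank at most $p$. With fixed synapses, the rank bounds the dimension of the long-time dynamics \cite{Mastro,Jeon}, although high-dimensional input can evoke high-dimensional activity \cite{Wan}. Chaos has been observed in networks with dynamic synapses \cite{Marro,Wang}, and it can be high-dimensional when the couplings are random and of full rank \cite{Clark}. For the Hebbian model with depression, we know of no earlier proof that more than $O(p)$ order parameters are ever needed.

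In this study, we determine how far the sublattice description can be reduced. We fix the depression parameters in the range (\ref{eq:range}) below, which contains the values $\gamma=0.5$, $\tau=100$ of ref.~\cite{Otsubo}. For specially constructed patterns at a very low temperature, a constant fraction of the $2^{p+1}$ variables is needed, even on a single attractor (Theorem~\ref{th:exact}). For even $p$, tolerating a small fixed error in the overlaps saves at most a polynomial factor in the worst case (Theorem~\ref{th:approx}). The low temperature is unavoidable, since at any fixed temperature $O(p)$ order parameters describe the long-time behavior for all patterns (Theorem~\ref{th:upper}). Together, these bounds give the worst-case number for all large $p$ and $\beta$ up to a factor $\log\log\beta$ (Corollary~\ref{cor}). All of these statements concern the mean-field equations, that is, the limit of infinitely many neurons at fixed $p$.

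Our construction borrows three ideas. Depression makes a bump of activity travel around a ring \cite{York,Igarashi}. Silent neurons can hold information in their synapses \cite{Mongillo}. In a symmetric network, a strongly coupled clock can drive a weakly coupled circuit \cite{Orponen,Sima}. What is new is a way to read and rewrite, one after another, the depression variables of a constant fraction of all $2^p$ sublattices through only $p$ fields.

Section 2 fixes the model and the meaning of an order parameter. In \S3, we build the network and compute its return map. Section 4 contains the theorems, and \S5 discusses their scope. Two lemmas are proved in the appendices.

\section{Model}
The sublattice $\be\in\{\pm1\}^p$ consists of the neurons $i$ with $(\xi_i^1,\dots,\xi_i^p)=\be$. A set of patterns enters the mean-field theory only through the relative sizes $p_\be$ of the sublattices, which can form any probability vector. Empty sublattices are discarded. The firing rates $m_\be$ and depression variables $X_\be$ obey \cite{Otsubo}
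\begin{align}
m_\be(t+1)&=\tfrac12\bigl(1+\tanh\beta h_\be(t)\bigr),\qquad
h_\be=\sum_{\be'}p_{\be'}\,\be\cdot\be'\,(2m_{\be'}X_{\be'}-1),\label{eq:m}\\
X_\be(t+1)&=\bigl(a-Um_\be(t)\bigr)X_\be(t)+1/\tau,\qquad a=1-1/\tau.\label{eq:X}
\end{align}
The overlaps are $M^\mu=\sum_\be p_\be\eta^\mu(2m_\be-1)$. We put $\gamma=\tau U$ and assume throughout that $\tau>2$ and
\begin{equation}
\frac1{\tau-1}<\gamma<\tau-1.\label{eq:range}
\end{equation}
The second inequality says that $U<a$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\tau$, as do the constants in $O(\cdot)$.

Let $f$ be the map defined by eqs.~(\ref{eq:m}) and (\ref{eq:X}). It is defined for all real $m_\be,X_\be$ and preserves the cube $\Omega$ where all variables lie in $[0,1]$. All long-time behavior takes place on $\mathcal G=\bigcap_tf^t(\Omega)$. An \emph{attractor} is a compact set $\mathcal A=f(\mathcal A)\subset\mathcal G$ that uniformly attracts a neighborhood of itself and contains a dense forward orbit. An orbit has \emph{$n$ positive Lyapunov exponents} if the $n$-th largest singular value of $Df^t$ along it grows at least exponentially in $t$.

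Let $\mathcal A$ be an attractor or $\mathcal G$. A continuous map $\Phi:\mathcal A\to\mathbb R^k$ is a \emph{set of $k$ order parameters with accuracy $\Delta$} if, for all states $S,S'\in\mathcal A$,
\begin{equation}
\Phi(S)=\Phi(S')\ \Longrightarrow\ |M^\mu(f^tS)-M^\mu(f^tS')|\le\Delta\quad\text{for all $\mu$ and all $t\ge0$}.\label{eq:op}
\end{equation}
It is \emph{exact} if $\Delta=0$. Any $k$ continuous variables that obey closed equations and determine the overlaps form an exact set. They may be nonlinear and may be tailored to the patterns and the temperature.

For the construction, we absorb $\beta$ into the \emph{weights} $K_\be=4\beta p_\be$. With $\sigma(H)=1/(1+e^{-H})$ and $y_\be=m_\be X_\be$, eq.~(\ref{eq:m}) becomes
\begin{equation}
m_\be(t+1)=\sigma(H_\be(t)),\qquad H_\be=\be\cdot\bm u,\qquad
\bm u=\sum_\be K_\be\,\be\,(y_\be-\tfrac12).\label{eq:u}
\end{equation}
We call $H_\be$ the field. Any nonnegative weights, not all zero, define a network with $\beta=\frac14\sum K_\be$.

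A \emph{history} of a sublattice is a periodic sequence $(\bar m(t),\bar X(t))$ with $0\le\bar m\le1$ that satisfies eq.~(\ref{eq:X}). Since that equation is a contraction in $X$, the rates $\bar m$ determine $\bar X$. Moreover,
\begin{equation}
1/(1+\gamma\max_t\bar m(t))\le\bar X\le1,\label{eq:Xbar}
\end{equation}
because eq.~(\ref{eq:X}) preserves this interval.

\section{Analysis}
The network has three parts. A heavy \emph{clock} supplies a periodic input. A pulse of activity passes from \emph{token} to token along a long cycle in the hypercube. At every fourth position there is a \emph{block} of six light \emph{cells}, whose depression variables store a point of the plane. When the pulse arrives, the block doubles the polar angle of this point. Different blocks hardly interact, because a silent sublattice does not transmit its depression variable.

We build a \emph{plain} and a \emph{balanced} version together. The balanced version has two additional heavy sublattices, the \emph{probes}, which display the stored data in the overlaps. Asymptotic notation refers to $p\to\infty$. Norms are maximum norms unless stated otherwise.

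\subsection{Clock and route}
Let $\bm e_1=(1,1,1,1),\bm e_2,\bm e_3,\bm e_4\in\{\pm1\}^4$ be orthogonal. For an even number $L$, put $r=2L+4$, and let $\bm E_3,\bm E_4\in\{\pm1\}^r$ consist of repetitions of $\bm e_3$ and $\bm e_4$, respectively. We call the first $r$ coordinates of a vector its \emph{head} and the other $p-r$ its \emph{tail}.

\begin{lemma}\label{lem:clock}
For every large even $L$ there is $C_1=C_1(\gamma,\tau,L)$ with the following property. Let $\Lambda>0$, and let $\bm I(t)\in\mathbb R^{p-r}$ be $L$-periodic with $\|\bm I(t)\|\le\Lambda$. Then there are sublattices of total weight $C_1\Lambda$, and $L$-periodic histories for them with $\bar m\in\{0,1\}$, such that:
\begin{enumerate}
\item[(a)] their heads are orthogonal to $\bm E_3$ and $\bm E_4$;
\item[(b)] on these histories, their contribution to the tail of $\bm u(t)$ is $\bm I(t)$;
\item[(c)] on these histories, the field that they exert through the head coordinates on any one of them is at least $2\Lambda$ when its next rate $\bar m(t+1)$ is $1$, and at most $-2\Lambda$ when it is $0$.
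\end{enumerate}
\end{lemma}

Let $\dist$ denote Hamming distance. A \emph{route} is a cyclic sequence of \emph{addresses} $\bm\zeta_s\in\{\pm1\}^q$, $s\in\mathbb Z_{4n}$, with an integer $d_0\le q$ such that
\begin{equation}
\text{for $s'\equiv s+1\pmod4$:}\qquad\dist(\bm\zeta_s,\bm\zeta_{s'})\le d_0\iff s'=s+1.\label{eq:route}
\end{equation}
It follows that distinct indices that are congruent modulo $4$ have distinct addresses. A vector is \emph{balanced} if its entries sum to zero.

\begin{lemma}\label{lem:route}
For every large $q$ there is a route with $n\ge c2^q$. For every large even $q$ there is a route of balanced addresses with $n\ge c2^q/q^{17}$.
\end{lemma}

The proofs are in Appendices A and B.

\subsection{Program for one block}
Put $\delta=1/20$. A block will hold six numbers $x_1,\dots,x_6$. Its cells can perform \emph{instructions} of the form
\begin{equation}
x_i\ \leftarrow\ x_i+\lambda\Bigl(\exp\Bigl(-\sum_{j\ne i}\rho_jx_j\Bigr)-1\Bigr),\qquad\lambda>0,\quad\rho_j\ge0.\label{eq:instr}
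\end{equation}
We call $i$ the target and the $j$ with $\rho_j>0$ the sources. The data fade between visits of the pulse, so the program starts from $x=\eps z$, where $z\in\mathbb R^6$ is bounded and $\eps$ is small.

On the annulus $\frac12\le|(z_1,z_2)|\le\frac32$, let $F=(F_1,F_2)$ send a point with polar angle $\varphi$ to $(\cos2\varphi,\sin2\varphi)$. Extend $F$ smoothly to the plane with $F(0)=0$. By the Weierstrass theorem, $F_i$ can be approximated in $C^1([-2,2]^2)$ by a polynomial in $e^{-z_1},e^{-z_2}$ that vanishes at $z_1=z_2=0$. Write this polynomial as $F_i^+-F_i^-$, where each $F_i^\pm$ is a sum of terms $\lambda(e^{-\alpha_1z_1-\alpha_2z_2}-1)$ with $\lambda>0$ and $\alpha_j\ge0$. The program has two stages.
\begin{enumerate}
\item For $i=1,2$, add the terms of $F_i^+$ to $x_{i+2}$ and those of $F_i^-$ to $x_{i+4}$. Each term is one instruction, with $\rho_j=\alpha_j/\eps$ for $j=1,2$ and no other sources.
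\item For $i=1,2$, approximately subtract $x_{i+2}$ from $x_{i+4}$, and then $x_{i+4}$ from $x_i$. Each subtraction is one instruction with a single source, $\lambda=\lambda_0$ and $\rho_j=1/\lambda_0$, where $\lambda_0$ is large.
\end{enumerate}
As $\eps\to0$, the final value of $x$ converges in $C^1$ to a smooth function $\Psi(z_1,z_2)\in\mathbb R^6$. Its first two components tend to $F_i^+-F_i^-$ as $\lambda_0\to\infty$. As coordinates for $z$, we use the angle $\varphi$ and
\begin{equation}
\bigl(2|(z_1,z_2)|-2,\ z_3/R,\dots,z_6/R\bigr)\in[-1,1]^5.\label{eq:coord}
\end{equation}
Choose the polynomials, then $\lambda_0$, and then $R$, so that in these coordinates $\Psi$ is within $\delta/2$ in $C^1$ of the map $(\varphi,\cdot)\mapsto(2\varphi,0)$. These choices, and the number $N_0$ of instructions, are independent of $p$ and $\eps$.

\subsection{Memory patterns}
Fix $L\ge3N_0+6$ as in Lemma~\ref{lem:clock}, and put $q=p-r-16$. Take the first route of Lemma~\ref{lem:route} in the plain version, and the second in the balanced version, where $p$ is even. Set
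\[
P=nL,\qquad\eps=a^P.
\]
Thus $p$, $n$ and $P$ are all $O(\log\eps^{-1})$.

The sublattices outside the clock have eleven \emph{types}: four for tokens, six for cells and one for probes. Give the types $\kappa$ mutually orthogonal vectors $\bm g_\kappa\in\{\pm1\}^{16}$. A sublattice of type $\kappa$ has $\be=(\text{head},\bm g_\kappa,\text{address})$ as follows.
\begin{center}
\begin{tabular}{lllll}
\hline
sublattice&type&head&address&weight\\
\hline
token $s\in\mathbb Z_{4n}$&token, $s\bmod4$&$\bm E_3$&$\bm\zeta_s$&$\eps^{-4}$\\
cell $i$ of block $b$, $0\le b<n$&cell, $i$&$\bm E_4$&$\bm\zeta_{4b}$&$\eps^{-3}$\\
probes $\pm$ (balanced version only)&probe&$\bm E_4$&$\pm(1,\dots,1)$&$\eps^{-5}$\\
\hline
\end{tabular}
\end{center}
Two different cells of one block have inner product $r+q$. A probe has inner product $r$ with every cell and $0$ with every token.

\paragraph{Reference histories.}
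We prescribe $P$-periodic rates $\bar m$, which vanish except as stated here. The \emph{slot} of block $b$ consists of the times $bL+t$ with local time $0\le t<L$.

Token $4b$ has rate $1$ at local times $0,\dots,L-4$. Tokens $4b+1$, $4b+2$ and $4b+3$ have rate $1$ at local times $L-3$, $L-2$ and $L-1$, respectively. So exactly one token, denoted $s(t)$, is active at each time.

For instruction number $k=0,\dots,N_0-1$, put $t=3k+1$. Its sources $j$ and its target $i$ in block $b$ have the rates
\begin{equation}
\bar m_j(bL+t)=\frac{\rho_j\eps^2}{(r+q)a^t},\qquad
\bar m_i(bL+t+1)=\frac{\lambda\eps a^{t+2}}U.\label{eq:rates}
\end{equation}
In the balanced version, cell $2$ also has rate $\eps^2/(ra^t)$ at local time $t=3N_0+1$, and both probes have rate $\frac12$ one step later.

All cell rates are $O(\eps)$, so cells have $\bar X=1-O(\eps)$ by eq.~(\ref{eq:Xbar}). We call a sublattice \emph{graded} at a given time if $0<\bar m<1$, and \emph{saturated} otherwise. Nothing is graded at local times divisible by $3$.

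\paragraph{Inputs.}
We will arrange that a sublattice $\be$ of type $\kappa$ has the field
\begin{equation}
H_\be(t)=\theta_\kappa(t)+{\sum_{\be'}}'K_{\be'}\,\be\cdot\be'\,y_{\be'}(t),\label{eq:field}
\end{equation}
where the prime excludes the clock. Define $\theta_\kappa(t)$ as follows.
\begin{enumerate}
\item[(i)] If every sublattice of type $\kappa$ has $\bar m(t+1)=0$, put $\theta_\kappa(t)=-C_2\eps^{-5}$, with $C_2$ a large constant.
\item[(ii)] Suppose that $\kappa$ is the type of token $s(t+1)$. Put $d=0$ if $s(t+1)=s(t)$, and $d=d_0$ otherwise. Choose $\theta_\kappa(t)$ so that, for each token $s'$ of type $\kappa$, its sum with the reference contribution of token $s(t)$ to eq.~(\ref{eq:field}) is
\begin{equation}
\eps^{-4}\bar X_{s(t)}(t)\bigl(2d+1-2\dist(\bm\zeta_{s(t)},\bm\zeta_{s'})\bigr).\label{eq:token}
\end{equation}
This is possible because $\bm\zeta\cdot\bm\zeta'=q-2\dist(\bm\zeta,\bm\zeta')$.
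\item[(iii)] If a sublattice of type $\kappa$ is graded at time $t+1$, choose $\theta_\kappa(t)$ so that its field on the reference histories is $\sigma^{-1}(\bar m(t+1))$. The two probes give the same value.
\end{enumerate}
In cases (ii) and (iii), $\theta_\kappa=O(p\eps^{-4})$. The key point is that \emph{$\theta_\kappa$ has the short period $L$}. Indeed, the histories of successive blocks and their tokens are shifts of one another by $L$, and the inner products used in (iii) are the same in every slot.

Split $\frac12\sum'K_\be\be=(\bm o',\bm o'',\bm o''')$ into parts of lengths $r,16,q$. With $\bm E(\kappa)$ the head of type $\kappa$, put
\begin{equation}
\bm I(t)=\Bigl(\bm o''+\frac1{16}\sum_\kappa\bigl(\theta_\kappa(t)+\bm E(\kappa)\cdot\bm o'\bigr)\bm g_\kappa,\ \bm o'''\Bigr).\label{eq:input}
\end{equation}
Then $\|\bm I\|=O(\eps^{-5})$. Add the clock of Lemma~\ref{lem:clock} for this input, with $\Lambda=C_3\eps^{-5}$ and $C_3$ a large constant chosen after $C_2$. Its histories serve as its reference histories. By eq.~(\ref{eq:u}) and parts (a) and (b) of the lemma, eq.~(\ref{eq:field}) holds whenever the clock follows them. The network is now complete, and
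\begin{equation}
c\eps^{-5}\le\beta\le C\eps^{-5}.\label{eq:beta}
\end{equation}

\subsection{Return map}
For $0\le t\le P$, define the data of block $b$ by
\begin{equation}
X_i(t)=\bar X_i(t)-\eps a^{t-bL}x_i(t),\qquad x_i(0)=\eps z_i\qquad(i=1,\dots,6).\label{eq:data}
\end{equation}
Since $a^P=\eps$, the state at time $P$, regarded as a new initial state, has $z_i=x_i(P)$.

Call all rates, and the depression variables of the clock and tokens, the \emph{minor} variables. Put $\nu=\exp(-\eps^{-1/2})$. Let $\mathcal U$ be the set of initial states such that
\begin{itemize}
\item each block satisfies (\ref{eq:coord});
\item each minor variable is within $\nu$ of its reference value;
\item the probes, if present, satisfy $-1\le X_+\le2$ and $|X_+-X_-|\le\eps$.
\end{itemize}
We do not require $\mathcal U\subset\Omega$. Let $\varphi\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ collect the angles of the blocks. Let $w$ collect the coordinates (\ref{eq:coord}), the deviations of the minor variables divided by $\nu$, and the numbers $\eps X_+$ and $(X_+-X_-)/\eps$. Then $\mathcal U=\mathbb T^n\times Q$, where $Q$ is a product of compact intervals.

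\begin{lemma}\label{lem:return}
For large $p$, the map $f^P$ sends $\mathcal U$ into its interior, and
\begin{equation}
f^P(\varphi,w)=\bigl(2\varphi+A(\varphi,w),\,B(\varphi,w)\bigr),\qquad\|A\|,\ \|DA\|,\ \|DB\|<\delta.\label{eq:return}
\end{equation}
Suppose that the images of two states of $\mathcal U$ have $z_2\ge\frac25$ and $z_2\le-\frac25$, respectively, in the same block. Then, at some time $t<P$, their overlaps $M^1$ differ by at least $c\eps^3$ in the plain version, and by at least $c$ in the balanced version.
\end{lemma}

\begin{proof}
Define the \emph{clamped} dynamics by setting each saturated rate to its reference value at every update, while graded rates and depression variables obey the true equations. An \emph{ideal} orbit is a clamped orbit from $\mathcal U$ whose minor variables start at their reference values. On an ideal orbit the clock and the tokens follow their histories, so eq.~(\ref{eq:field}) holds.

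\emph{Step 1: ideal orbits execute the program.}
Outside its slot a block is silent, and its data $x_i$ are constant. At local time $t$ in its slot, eqs.~(\ref{eq:X}) and (\ref{eq:data}) give the update
\begin{equation}
x_i\ \leftarrow\ \Bigl(1-\frac{Um_i}a\Bigr)x_i+\frac{U\bar X_i}{\eps a^{t+1}}(m_i-\bar m_i).\label{eq:update}
\end{equation}
At local time $3k$ all cells and probes are silent. Hence the sources of instruction $k$ fire at exactly their reference rates, and their data are only multiplied by constants $1+O(\eps)$. In particular, $x_j/\eps=(1+O(\eps))z_j$ for $j=1,2$ throughout the first stage. By eq.~(\ref{eq:rates}), the field of the target at local time $3k+1$ deviates from its reference value by
\[
\Xi=(r+q)\eps^{-3}\sum_j\bar m_j(X_j-\bar X_j)=-\sum_j\rho_jx_j.
\]
Its next rate therefore satisfies
\begin{equation}
m_i-\bar m_i=\frac{\bar m_i(1-\bar m_i)(e^\Xi-1)}{1+\bar m_i(e^\Xi-1)}.\label{eq:write}
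\end{equation}
Substituting this and eq.~(\ref{eq:rates}) into (\ref{eq:update}) at local time $3k+2$ gives the instruction (\ref{eq:instr}), with an error $O(\eps)$ in $C^1$ for bounded $x_i$ and $\Xi$. There are only $N_0$ instructions. So $x(P)$ depends only on the $z$ of the same block, and equals $\Psi(z_1,z_2)+O(\eps)$ in $C^1$, uniformly in $b$.

The same computation shows that both probes fire at the rate $\sigma(-x_2)$, where $x_2=x_2(P)+O(\eps)$ belongs to the current block. Over one period, $X_+-X_-$ is multiplied by $\prod_t(a-Um_+(t))\le\eps$, and $X_+$ comes within $\eps$ of $[0,1]$. Each of the $n$ nonzero probe rates has a bounded derivative with respect to $(\varphi,w)$. Hence the two probe coordinates at time $P$ have derivatives $O(n\eps)=o(1)$.

\emph{Step 2: on ideal orbits, the clamping agrees with the fields.}
We claim that a sublattice that is saturated at time $t+1$ has $H(t)\ge\eps^{-2}$ if $\bar m(t+1)=1$, and $H(t)\le-\eps^{-2}$ otherwise.

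The active token contributes $O(p\eps^{-4})$ to the sum in eq.~(\ref{eq:field}), and the active cells contribute $O(p\eps^{-3})$. The probes have opposite addresses and $|y_+-y_-|\le\eps$. So they contribute $O(p\eps^{-4})$ through the address coordinates, and $O(\eps^{-5})$ through the other $r+16$ coordinates. This proves the claim in case (i), if $C_2$ is large.

In case (ii), the probes contribute nothing. The quantity (\ref{eq:token}) has modulus at least $\eps^{-4}/(1+\gamma)$, which dominates the cells. By (\ref{eq:route}) and the remark after it, it is positive exactly when $s'=s(t+1)$.

In case (iii), the probes are silent at time $t$, and the saturated sublattices of type $\kappa$ are cells of other blocks. Their addresses differ from that of the active token. Their fields are therefore at most $\sigma^{-1}(\bar m)-2\eps^{-4}/(1+\gamma)+O(p\eps^{-3})$, where $\bar m=O(\eps)$ is the rate of the graded cell.

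Finally, by eq.~(\ref{eq:input}), the address part of $\bm u$ is the address part of $\sum'K_\be y_\be\be$. Its $\ell_1$ norm is $O(p\eps^{-4})$. The other $16$ tail coordinates of $\bm u$ are $O(\eps^{-5})$, with a constant independent of $C_3$. So the tail has $\ell_1$ norm at most $\Lambda$ if $C_3$ is large, and Lemma~\ref{lem:clock}(a),(c) proves the claim for the clock.

\emph{Step 3: true orbits.}
All orbits considered stay in a ball of fixed radius. There, one step of either dynamics has first and second derivatives at most $\eps^{-C}$, by eq.~(\ref{eq:beta}). The same derivatives of up to $P$ steps are at most $Z=\exp(C\log^2\eps^{-1})$. Every fixed power of $Z$ is $o(\nu^{-1/2})$.

Within distance $\nu^{1/2}$ of an ideal orbit, the fields of Step 2 keep their signs and have modulus at least $1/\eps$. A true step and a clamped step thus differ there by at most $\eps^{-C}e^{-1/\eps}$ in $C^1$. By induction on $t\le P$, the true and clamped orbits from any point of $\mathcal U$ stay within $\nu^{1/2}$ of the ideal orbit with the same non-minor initial values. The two time-$P$ maps differ by at most $Z^Ce^{-1/\eps}$ in $C^1$. This remains $o(\eps^2)$ in the coordinates $(\varphi,w)$, since changing to them costs a factor at most $\eps^{-C}/\nu$.

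It remains to compare clamped and ideal orbits. Initial deviations of the minor variables change the non-minor coordinates at time $P$ by at most $Z^C\nu=o(\eps^2)$ in $C^1$. In the clamped dynamics, the minor variables at time $P$ depend only on their initial values. The rates return exactly to their reference values, and deviations of the depression variables contract by at least the factor $a^{P-1}$ after the first step. So the minor coordinates at time $P$, and their derivatives, are $O(\eps)$. Together with Step 1 and the choice of $\Psi$, this proves (\ref{eq:return}) and shows that the image lies in the interior of $\mathcal U$.

\emph{Step 4: overlaps.}
By Step 3, it suffices to compare the two ideal orbits. In the given block, the values written into $x_2$ are above $\frac13$ and below $-\frac13$, respectively.

In the plain version, cell $2$ is the only graded sublattice at the moment of writing. By eqs.~(\ref{eq:update}) and (\ref{eq:write}), its rate is $\bar m_2(1+x_2/\lambda_0+o(1))$, with $\bar m_2\ge c\eps$. Its relative size is at least $c\eps^2$ by eq.~(\ref{eq:beta}). So the values of $M^1$ differ by at least $c\eps^3$.

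In the balanced version, consider the step at which the probes are graded. Their rates on the two orbits differ by at least $\sigma(\frac13)-\sigma(-\frac13)$, and all other rates agree. The probes have relative size at least $c$ and the same first coordinate. So the values of $M^1$ differ by at least $c$.
\end{proof}

\section{Results}
\subsection{Lower bounds on the number of order parameters}

\begin{theorem}\label{th:exact}
Assume (\ref{eq:range}). For every large $p$ there are a set of $p$ patterns, an inverse temperature with $\log\beta\le C2^p$, and an integer $n\ge c2^p$, such that eqs.~(\ref{eq:m}) and (\ref{eq:X}) have an attractor $\mathcal A$ with the following properties.
\begin{enumerate}
\item[(a)] The Hausdorff dimension of $\mathcal A$ is at least $n$, and every orbit on $\mathcal A$ has $n$ positive Lyapunov exponents.
\item[(b)] Every exact set of order parameters on $\mathcal A$ has at least $n$ members.
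\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:approx}
Assume (\ref{eq:range}). There is $\Delta=\Delta(\gamma,\tau)>0$ such that, for every large even $p$, the conclusion of Theorem~\ref{th:exact} holds with $n\ge c2^p/p^{17}$ in place of $n\ge c2^p$, and with (b) valid for every set of order parameters with accuracy $\Delta$.
\end{theorem}

\begin{proof}[Proof of both theorems]
Use the plain and the balanced network, respectively. Lemma~\ref{lem:route} gives the bounds on $n$. Since $n\le2^p$, eq.~(\ref{eq:beta}) gives the bound on $\beta$. Put
\[
\mathcal A_0=\bigcap_{k\ge0}f^{kP}(\mathcal U),\qquad\mathcal A=\bigcup_{0\le t<P}f^t(\mathcal A_0).
\]
By Lemma~\ref{lem:return}, $\mathcal A$ is compact, satisfies $f(\mathcal A)=\mathcal A$, and uniformly attracts a neighborhood. Each of its points has a bounded backward orbit. Along this orbit the rates lie in $(0,1)$, and eq.~(\ref{eq:X}) contracts the distance from $X_\be$ to $[0,1]$. Hence $\mathcal A\subset\mathcal G$.

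We describe $\mathcal A_0$ by the usual shadowing argument \cite{Katok}. Let $\Sigma$ be the space of sequences $(\psi_k)_{k\in\mathbb Z}$ in $\mathbb T^n$ with $\psi_{k+1}=2\psi_k$, with the product topology. The points $(\psi_k+v_k,w_k)$, with $\|v_k\|\le\delta$ and $w_k\in Q$, form an orbit of $f^P$ exactly when
\[
v_k=\tfrac12\bigl(v_{k+1}-A(\psi_k+v_k,w_k)\bigr),\qquad w_k=B(\psi_{k-1}+v_{k-1},w_{k-1}).
\]
The right-hand sides define a contraction of such sequences $(v,w)$, with factor $(1+\delta)/2$. So there is a unique solution. Each of its terms is a uniform limit of continuous functions on $\Sigma$, and is therefore continuous. Conversely, every point of $\mathcal A_0$ lies on a two-sided orbit $(\varphi_k,w_k)$ in $\mathcal U$, and this orbit arises from
\[
v_k=-\sum_{j\ge0}2^{-j-1}A(\varphi_{k+j},w_{k+j}),\qquad\psi_k=\varphi_k-v_k.
\]
Thus $f^P$ on $\mathcal A_0$ is a continuous factor of the shift on $\Sigma$. The shift has a dense forward orbit because doubling on $\mathbb T^n$ is mixing. So $\mathcal A$ is an attractor.

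Taking $\psi_k=2^k\psi$ for $\psi\in\mathbb R^n$, we obtain a continuous map $\Gamma:\mathbb R^n\to\mathcal A_0$ such that $\Gamma(\psi)$ has angles $\psi+v_0(\psi)$, with $\|v_0\|\le\delta$.

(a) By Brouwer's fixed point theorem, $\psi\mapsto\psi+v_0(\psi)$ is onto $\mathbb R^n$. The angles thus map $\mathcal A_0$ onto $\mathbb T^n$. They are locally Lipschitz functions of the state, so the dimension is at least $n$. By (\ref{eq:return}), $Df^P$ preserves the cone $\|\dot w\|\le\|\dot\varphi\|$ and expands its vectors by at least $2-\delta$. This cone contains an $n$-dimensional subspace. Since $Df$ is bounded on $\mathcal A$, exponential expansion follows at the intermediate times and on each $f^t(\mathcal A_0)$.

(b) Let $\Phi:\mathcal A\to\mathbb R^k$ be continuous, with $k<n$. Apply the Borsuk--Ulam theorem to $\Phi\circ\Gamma$ on the $(n-1)$-sphere $\|\psi\|=\pi/4$, as in the theory of nonlinear widths \cite{DeVore}. It gives $\psi$ with $\Phi(\Gamma(\psi))=\Phi(\Gamma(-\psi))$. After changing the sign of $\psi$ if necessary, some block has $\psi_b=\pi/4$. One period later, the angles of this block on the two orbits are within $3\delta$ of $\pi/2$ and $-\pi/2$, and the radii are at least $\frac12$. So $z_2\ge\frac25$ on one orbit and $z_2\le-\frac25$ on the other. By Lemma~\ref{lem:return}, condition (\ref{eq:op}) fails for $\Delta=0$ in the plain version, and for a small constant $\Delta$ in the balanced version.
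\end{proof}

The two states in the proof separate within one period, that is, within $O(2^p)$ steps. The conclusions of Lemma~\ref{lem:return} also survive small changes of the positive weights. The sizes $p_\be$ can therefore be taken rational, so that they are the sublattice sizes of binary patterns of finite length.

\subsection{Dependence on temperature}
The next theorem shows that a low temperature is necessary for these examples. It applies to all patterns, including the correlated patterns of ref.~\cite{Otsubo}.

\begin{theorem}\label{th:upper}
Assume (\ref{eq:range}). For every set of $p$ patterns and every $\beta>0$, the upper box dimension of $\mathcal G$ is at most
\[
D=2\tau p\log\bigl(2+16(1+2\gamma)\beta\bigr).
\]
For every integer $k>2D$, almost every choice of $k$ linear combinations of the sublattice variables obeys closed equations on $\mathcal G$ and is an exact set of order parameters there.
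\end{theorem}

\begin{proof}
We use the covering method for dissipative maps \cite{Mane}, with the norm $\|v\|^2=\sum p_\be v_\be^2$. Write $h=J(2mX-1)$. The operator $J$ is self-adjoint and nonnegative, with rank at most $p$ and trace $p$. The image of the unit ball is thus an ellipsoid with semi-axes $\lambda_1,\dots,\lambda_p\ge0$ that sum to $p$. Take a maximal $\omega$-separated subset of it. The balls of radius $\omega/2$ about its points, taken in the range of $J$, are disjoint and lie in the ellipsoid with semi-axes $2\lambda_i+\omega$. Comparing volumes and using the inequality of the means, we can cover the image by at most
\[
\prod_i(2+4\lambda_i/\omega)\le(2+4/\omega)^p
\]
balls of radius $\omega$. We take $\omega=1/(4\beta(1+2\gamma))$.

Call a subset of $\Omega$ \emph{$\varrho$-small} if its diameter is at most $\varrho$ in $X$ and at most $\varrho/(2\gamma)$ in $m$. By eq.~(\ref{eq:X}), its image has $X$-diameter at most $a\varrho+U\varrho/(2\gamma)=(1-\frac1{2\tau})\varrho$. On the set itself, $2mX-1$ lies in a ball of radius $\varrho(1+2\gamma)/\gamma$. So $h$ lies in at most $(2+4/\omega)^p$ balls of radius $\varrho/(4\beta\gamma)$. The new rate is a $\beta/2$-Lipschitz function of $h$. Each ball therefore yields an $m$-diameter of at most $\varrho/(4\gamma)$, and the image is a union of at most $(2+4/\omega)^p$ sets that are $(1-\frac1{2\tau})\varrho$-small. Iterating from $\Omega$, and using $-\log(1-\frac1{2\tau})\ge\frac1{2\tau}$, gives the bound $D$.

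If a compact subset of a Euclidean space has upper box dimension less than $k/2$, then almost every linear map $\Phi$ to $\mathbb R^k$ is injective on it \cite{Sauer,Hunt}. For such $\Phi$, the map $\Phi\circ f\circ\Phi^{-1}$ gives closed equations on $\Phi(\mathcal G)$.
\end{proof}

Let $k(p,\beta)$ be the least size of an exact set of order parameters on $\mathcal G$, maximized over all sets of $p$ patterns and all inverse temperatures up to $\beta$.

\begin{corollary}\label{cor}
Assume (\ref{eq:range}). If $p$ and $\beta$ exceed constants depending only on $\gamma$ and $\tau$, then
\[
c\min\Bigl\{2^p,\ \frac{p\log\beta}{\log\log\beta}\Bigr\}\le k(p,\beta)\le C\min\{2^p,\ p\log\beta\}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper} and from the sublattice variables themselves.

For the lower bound, let $p'\le p$ be the largest integer with $C2^{p'}\le\log\beta$, where $C$ is the constant of Theorem~\ref{th:exact}. Take the network of that theorem with $p'$ patterns. Let $l$ be the largest power of two with $lp'\le p$, and let $\bm h_1,\dots,\bm h_l\in\{\pm1\}^l$ be orthogonal. The sublattices $\be\otimes\bm h_j$, of sizes $p_\be/l$, form $l$ uncoupled copies of the network at the same temperature. Their overlap vector $l^{-1}\sum_j\bm M^{(j)}\otimes\bm h_j$ determines the overlaps $\bm M^{(j)}$ of every copy.

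To reach exactly $p$ patterns, repeatedly split every sublattice into equal halves that differ in one new pattern. States that agree on the halves evolve as before, so $\mathcal G$ contains a copy of $\mathcal A_0^l$. The Borsuk--Ulam argument for $\Gamma\times\dots\times\Gamma$ gives $k(p,\beta)\ge ln\ge c\,p\,2^{p'}/p'$. If $p'=p$, this is $c2^p$. Otherwise $2^{p'}\ge c\log\beta$ and $p'\le C\log\log\beta$.
\end{proof}

\section{Conclusion}
We asked how far the $2^{p+1}$ sublattice equations of an associative memory with synaptic depression can be reduced. In the range (\ref{eq:range}), a theory that covers all patterns and all temperatures can save only a constant factor. Couplings of rank at most $p$ can sustain an attractor with a number of unstable directions proportional to $2^p$, because silent sublattices keep separate memories in their synapses. At a fixed temperature, in contrast, the long-time behavior needs only $O(p)$ order parameters.

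Our examples are far from the regime of ref.~\cite{Otsubo} in three respects. The patterns are designed, the temperature is doubly exponentially small in $p$, and the constants are poor, so nothing follows for $p=3$. We do not know whether patterns generated from a common parent can produce attractors of dimension superlinear in $p$ at low temperature. It also remains to close the factor $\log\log\beta$ in Corollary~\ref{cor}, and to find explicit equations for the order parameters of Theorem~\ref{th:upper}.

\appendix
\section{Construction of the clock}
We prove Lemma~\ref{lem:clock}. Consider the history that has rate $1$ for $W$ steps and rate $0$ for $L-W$ steps. Its outputs during the active steps are
\[
y_i=x_*+(y_0-x_*)(a-U)^i\quad(0\le i<W),\qquad x_*=1/(1+\gamma),
\]
and $y_0\to1$ as $L\to\infty$. Put $Y=\sum y_i$, $\iota=Y^{-1}\sum iy_i$ and $\varsigma=W-1-2\iota$.

First set $y_0=1$. Then $\varsigma=0$ for $W=1$. It increases by less than $1$ when $W$ increases by $1$, because $\iota$ strictly increases. As $W\to\infty$,
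\[
\varsigma=\frac{\gamma x_*}Y\sum_{i<W}(a-U)^i(W-1-2i)\longrightarrow\frac{\gamma\tau}{1+\gamma},
\]
and the limit exceeds $1$ by (\ref{eq:range}). So we can fix $W$ with $1<\varsigma<2$, and necessarily $W\ge3$. For all large $L\ge4W$, the actual history still has $1<\varsigma<2$ and strictly decreasing $y_i$, and $Y-1$ is bounded below by a positive constant.

Let $|k|_L$ be the distance from $k$ to $L\mathbb Z$, and put $\mathcal D(k)=Y^{-1}\sum_iy_i|k+i|_L$. Then
\begin{align*}
\mathcal D(1)&=\iota+1,&\mathcal D(2-W)&=\iota+\varsigma-1+2y_{W-1}/Y,\\
\mathcal D(2)&=\iota+2,&\mathcal D(1-W)&=\iota+\varsigma.
\end{align*}
Since $2y_{W-1}<Y$, both values in the first row are less than both values in the second. Choose $\vartheta$ strictly between the rows, so that $\vartheta<W$. The function $\mathcal D$ is convex on $1-2W\le k\le W$ and exceeds $W$ at all other residues. Hence
\begin{equation}
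\mathcal D(k)<\vartheta\ \text{ for }k\equiv2-W,\dots,1\pmod L,\qquad\mathcal D(k)>\vartheta\ \text{ otherwise}.\label{eq:bump}
\end{equation}

Define $\bm\chi_j\in\{\pm1\}^{L/2}$, $j\in\mathbb Z_L$, by starting from the all-ones vector $\bm1$ and flipping the coordinates one at a time in cyclic order. Then $\bm\chi_j\cdot\bm\chi_{j'}=L/2-2|j-j'|_L$ and $\sum_j\bm\chi_j=0$. The clock consists of $L+1$ groups of sublattices.
\begin{itemize}
\item Group $j\in\mathbb Z_L$ has head $(\bm\chi_j\otimes\bm e_1,\bm e_1)$ and total weight $K$. It is active at the times $j,\dots,j+W-1$ modulo $L$.
\item The last group has head $(\bm1\otimes\bm e_2,\bm e_1)$ and total weight $K_*=K\bigl((Y-1)L+2Y-4Y\vartheta\bigr)$. It is always silent. For large $L$, we have $K_*\ge K$.
\end{itemize}
Property (a) is clear. By eq.~(\ref{eq:u}), the field on group $j$ through the head coordinates at time $t$ is
\[
4K\Bigl(\frac{YL}2-2Y\mathcal D(j-t)+Y-\frac L2\Bigr)-2K_*=8KY\bigl(\vartheta-\mathcal D(j-t)\bigr).
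\]
By (\ref{eq:bump}), it is positive when group $j$ is active at time $t+1$, and negative otherwise. The field on the last group is $4K(Y-L/2)-rK_*/2\le-K$. So (c) holds if $K/\Lambda$ is a large constant.

It remains to choose the tails. Putting $y_W=0$, we have
\[
(1-z)\sum_iy_iz^i=y_0-\sum_{i=1}^W(y_{i-1}-y_i)z^i.
\]
The differences are positive and sum to $y_0$, so on the unit circle the right side vanishes only at $z=1$. As $Y>0$, the polynomial $\sum y_iz^i$ has no zero on the unit circle. The circulant system $\sum_iy_i\bm V_{t-i}=\bm I(t)$ therefore has a solution, with $\sum_j\|\bm V_j\|$ at most a constant times $\Lambda$. Increase the constant $K/\Lambda$ so that this sum is at most $K$.

Every point of $[-1,1]^{p-r}$ is a convex combination of sign vectors. So we can divide the weight of group $j$ among tails whose weighted sum is $\bm V_j$, and the weight of the last group among tails whose weighted sum is $-\sum_j\bm V_j$. The terms $-\frac12$ in eq.~(\ref{eq:u}) then cancel in the tail, and what remains is $\bm I(t)$. This proves (b). \qed

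\section{Construction of the routes}
We prove Lemma~\ref{lem:route}. For $q\ge8$, the $q$-dimensional hypercube contains an induced cycle of length at least $\frac{77}{256}2^q$ \cite{AK}. Any constant fraction would do, such as the earlier one of ref.~\cite{Woj}. The length is even. List the vertices in order, and if the length is not divisible by $4$, list each of two far-apart vertices twice in succession. Because the cycle is induced, $\dist(\bm\zeta_s,\bm\zeta_{s'})\le1$ forces $s$ and $s'$ to be at cyclic distance at most $2$. This gives (\ref{eq:route}) with $d_0=1$.

For the balanced route, choose an even $q'$ such that $q'/2$ is not a power of two. Then $\binom{q'}{q'/2}$ is divisible by $4$, and we call it $4n$. The revolving-door Gray code \cite{NW} lists all balanced vectors of length $q'$ in a cycle $\bm\omega_s$, $s\in\mathbb Z_{4n}$, in which each step changes one entry from $+$ to $-$ and one from $-$ to $+$. Let $\bm\pi_s\in\{\pm1\}^\ell$, with $\ell=\lceil2\log_2q'\rceil$, encode the ordered pair of positions changed in the step from $s-1$ to $s$. Put $\bm\Pi_s=\bm\pi_s\otimes\bm e_2$ for $s\equiv0,1$ and $\bm\Pi_s=\bm\pi_s\otimes\bm e_3$ for $s\equiv2,3\pmod4$. The vectors
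\[
\bm\zeta_s=(\bm\omega_s,\bm\Pi_s,\bm\Pi_{s+1})\ \ (s\text{ even}),\qquad
\bm\zeta_s=(\bm\omega_s,\bm\Pi_{s+1},\bm\Pi_s)\ \ (s\text{ odd})
\]
are balanced. If $s'\equiv s+1\pmod4$, then $\bm\Pi_s$ is orthogonal to $\bm\Pi_{s'+1}$, and so
\[
\dist(\bm\zeta_s,\bm\zeta_{s'})=\dist(\bm\omega_s,\bm\omega_{s'})+4\dist(\bm\pi_{s+1},\bm\pi_{s'})+2\ell.
\]
The first term is at least $2$. The total is at most $d_0=2+2\ell$ exactly when that term equals $2$ and $\bm\pi_{s'}=\bm\pi_{s+1}$. This holds for $s'=s+1$. Conversely, if it holds, then $\bm\omega_s$ reads $(+,-)$ and $\bm\omega_{s'}$ reads $(-,+)$ at the encoded pair of positions, and they agree elsewhere. Hence $\bm\omega_{s'}=\bm\omega_{s+1}$ and $s'=s+1$.

For a given large even $q$, we can choose $q'=q-16\log_2q-O(1)$ with $q'+8\ell\le q$, and pad all addresses with the same balanced string. Then $n\ge c2^{q'}/\sqrt{q'}\ge c2^q/q^{17}$. \qed

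\end{document}
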